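# PUBLIC LINK ORDERS: DOMINATING HINDSIGHT PROOFS UNDER MISSING CONTEXT LINKAGE

Claude

*Autonomous unpublished manuscript*

## Abstract

When a benchmark withholds row–context links, a verifiable conclusion can be reached in two ways. A holder who knows the links can select a short proof, or an evaluator can query links until a proof appears. We show that the holder's advantage is limited and that the evaluator needs no adaptivity. Consider $N$ rows, $K$ contexts, and any evaluation computable with $b$ bits of memory in every row order. We construct one public order whose first $O(b(k+\log NK)/\rho)$ links, with high probability, justify every conclusion that any $k$ links chosen in hindsight justify. The parameter $\rho$ measures overlap; the law of the contexts is otherwise arbitrary and unknown. For a real additive statistic of dimension $d$, a polynomial-time order achieves the corresponding containment of identified polytopes with $O(d(k+\log d)/\rho)$ links. This bound is optimal and does not depend on $N$. For $\epsilon$-optimal choice among $M$ frozen rules, discovery therefore costs $O((M/\rho)(\text{proof size}+\log M))$, and no adaptive policy improves the factor $M/\rho$ by more than a logarithm. The results also cover Bayes values, contextual Blackwell orders, and arbitrary refits on finite-alphabet signals.

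## 1 Introduction

Consider a benchmark that publishes predictions, outcomes, and outcome–hospital counts while a custodian keeps the hospital of each row. An evaluator wants to justify a model choice from a few authenticated links. The custodian can inspect every link before deciding which to show. The evaluator must choose without seeing them. How many more links does that cost?

DeployRank (Anonymous, 2026) formulates this contract and computes or bounds the holder's shortest proof for frozen rules. In one of its tasks the holder needs 86 links, while a precommitted policy uses 278. That paper gives no general upper bound on the gap. Its exact planners can be exponential in the number of public row types, its practical priorities have no competitive guarantee, and its certificates exclude Bayes-optimal use and refitting.

Our approach is to *compare the uncertainty that two disclosures leave, before specifying any decision*. If every evaluation result still possible after disclosing $T$ is also possible after disclosing $S$, then $T$ justifies whatever $S$ does. We show that a single set $T$, fixed in advance, can stand in this relation to all small sets $S$ at once. Our contributions are:

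**One order for every conclusion.** Every evaluation has a public link order that dominates hindsight selection with overhead linear in the evaluation's memory. The evaluation need not be linear, convex, or continuous.

**An optimal, efficient order for additive statistics.** For real-valued statistics, dimension replaces memory. The bound is tight jointly in dimension, proof size, overlap, and confidence.

**The price of discovery.** For frozen-rule selection we determine the worst-case factor between discovery and proof up to one logarithm. We also obtain discovery guarantees for Bayes values and refitted models.

## 2 Related Work

**Certificates for model choice.** Besides DeployRank, Kuboyama (2026) compares label acquisition with hindsight certificates for selective prediction, and proves a factor-two gap in a random two-candidate model. Sui & Tang (2026) compute hindsight certificates for top-$k$ selection. They observe that adversarial values force a gap linear in the number of unknowns, so some condition like overlap is needed.

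**Stochastic function evaluation.** For uniform bits, Deshpande et al. (2013) bound expected adaptive cost by expected certificate size times the logarithm of a submodular goal value; see also Bach et al. (2017). In general the gap can be exponential (Allen et al., 2013). Ghuge et al. (2021) give a nonadaptive $O(d^2\log d)$ approximation to the best adaptive policy for explainable evaluation of $d$ halfspaces, with arbitrary known costs and independent probabilities. For unit costs and probabilities bounded away from zero and one, Theorem 2 gives $O(d\log d)$ against the stronger hindsight benchmark. Our comparison of $T\setminus S$ with $S\setminus T$ extends the scalar accounting in their knapsack analysis.

**Explorable uncertainty.** Megow & Schlöter (2022) find the lightest of $m$ sets, and its weight, under unknown independent laws with balance parameter $\tau$. Their ratio against hindsight is $O(\tau^{-1}\log^2m)$, with constants depending on the numerical input. These results, like those above, address one specified decision on a product domain. Ours allow dependent contexts and certificates that exploit quotas, and hold for all conclusions simultaneously.

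**Sampling and geometric tools.** The leave-one-out and reweighting steps in Theorem 1 follow Clarkson (1995) and the inference-dimension method of Kane et al. (2017). The norm in Theorem 2 is a capacitated version of Forster's (2002) isotropic position, related to the leverage reweighting of Cohen et al. (2015). Subsets that survive $k$ deletions appear as robust coresets in Agarwal et al. (2008). We are not aware of an earlier containment theorem of the kind proved here.

## 3 What a Public Order Identifies

### 3.1 Release and evaluation objects

**Information contract.** The $N$ rows are partitioned into public outcome strata. The hidden alignment is $x\in[K]^N$, with $K\ge2$. The release states the *quotas*: the number of rows of each context in each stratum. For $S\subseteq[N]$, let $\Gamma(S)$ be the alignments that have these quotas and agree with $x$ on $S$. An *evaluation* is a public map $f$ on $[K]^N$. The links $S$ justify the conclusion "$f\in D$" when $f(\Gamma(S))\subseteq D$.

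An evaluation has *memory $b$*, a positive integer, if the following holds for every row set $A$. The assignments to $A$ split into at most $2^b$ classes, and replacing an assignment by another in its class never changes $f$. Thus $b$ bits can carry all that $f$ needs to know about any set of rows.

An *additive statistic* has the form $s(y)=\sum_i s_i(y_i)\in\mathbb R^d$. Its *identified polytope* is
$$\mathcal P(S)=\operatorname{conv}s(\Gamma(S)).$$
Transportation polytopes have integral vertices. Hence $\mathcal P(S)$ is the range of $s$ over *fractional completions*, the joint laws of row and context that respect the quotas and the links.

**Overlap.** A law for $x$ has *overlap* $\rho\in(0,1/2]$ if, for distinct rows $i,i'$ in one stratum and distinct contexts $c,c'$,
$$\Pr(x_i=c,\ x_{i'}=c'\mid\text{all other rows})\ge\rho .$$
Independent contexts with all propensities at least $\tau$ have overlap $\tau^2$, however the propensities depend on outcomes and predictions. Mixtures preserve overlap. Probabilities below are over $x$, including the quotas it generates.

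**One-dimensional preview.** Take one stratum, contexts $\{0,1\}$, and a risk difference $\sum_i\Delta_ix_i$. Pair the row of largest $\Delta_i$ with the row of smallest, and continue inward. Let $T$ contain the first $m$ pairs, and let $g$ be the spread of $\Delta$ outside $T$. Each link outside $T$ can lower the worst-case difference by at most $g$. Now consider a pair in $T$ whose upper row has context zero and whose lower row has context one. If the holder omits both rows, exchanging their contexts raises the difference by at least $g$. Once $T$ contains $k$ such pairs, no $k$ links give a better upper bound than $T$. Under overlap, $m=O(k/\rho)$ typically suffices.

### 3.2 One order, every hindsight proof

Write $T_n$ for the first $\min\{n,N\}$ rows of an order. In both theorems the order is fixed *before* the law, the quotas, the overlap, the confidence level, and the conclusion. The constants $C_1,C_2$ are universal.

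**Theorem 1 (One public order dominates every hindsight proof).** *For every stratification and every evaluation $f$ with memory $b$, there is an order of the rows with the following property. For every law with overlap $\rho$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$f(\Gamma(T_n))\subseteq f(\Gamma(S))\quad\text{for all }S\subseteq[N]\text{ and all }n\ge \frac{C_1b}{\rho}\Big(|S|+\log\frac{NK}{\delta}\Big).$$

**Mechanism and scope.** Start from an alignment compatible with the prefix $T$. At most $|S\setminus T|$ exchanges of two contexts make it compatible with $S$ as well. We cancel the effect of each exchange on $f$ by further exchanges inside $T\setminus S$. Such cancellations are plentiful because a $b$-bit state can determine only $b$ independent fair bits on average. The order is found by a finite search, which need not be efficient (Appendix B).

Real-valued losses can have large memory even when there are few candidates. The next theorem removes all dependence on numerical precision and on the size of the benchmark.

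**Theorem 2 (Optimal order for additive statistics).** *For every stratification and every additive statistic in $\mathbb R^d$, there is an order of the rows with the following property. For every law with overlap $\rho$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$\mathcal P(T_n)\subseteq\mathcal P(S)\quad\text{for all }S\subseteq[N]\text{ and all }n\ge \frac{C_2d}{\rho}\Big(|S|+\log\frac d\delta\Big).$$
*For rational $s_i(c)$, such an order can be computed in expected polynomial time.*

The proof finds a Euclidean norm in which every exchange outside the prefix is short, while the prefix contains many disjoint long exchanges spread over all directions (Appendix C).

## 4 Discovering a Proof

> **Algorithm 1: Certification along a public order.**
> **Input:** strata, an evaluation or additive statistic, and an exact stopping test.
> 1. For dyadic scales $r\le N$, build the core of Appendix B or C. List the cores by increasing $r$, omit repeated rows, and append all remaining rows.
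> 2. If the quotas and current links pass the test, return the certified conclusion.
> 3. Otherwise request the next link and return to step 2.

Every returned conclusion is valid for every compatible alignment. Overlap is used only to bound the number of queries.

### 4.1 Frozen rules, Bayes values, and refits

For $M\ge2$ frozen rules, let $R_a(y)=N^{-1}\sum_i\ell_a(i,y_i)$. Following DeployRank, $S$ certifies an $\epsilon$-optimal choice when
$$\min_a\max_j\max_{y\in\Gamma(S)}\{R_a(y)-R_j(y)\}\le\epsilon.\tag{1}$$
Let $\kappa_\epsilon$ be the smallest size of such a set. Let $q_\epsilon$ be the number of links Algorithm 1 requests under this test.

**Corollary 1 (Competitive discovery).** *For arbitrary losses, strata, and $K$, one order satisfies, with probability at least $1-\delta$ and simultaneously for all $\epsilon\ge0$,*
$$q_\epsilon=O\!\Big(\frac M\rho\Big(\kappa_\epsilon+\log\frac M\delta\Big)\Big).$$
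*Moreover $\mathbb Eq_\epsilon=O\big(\frac M\rho(\mathbb E\kappa_\epsilon+\log M)\big)$. For rational losses the policy runs in expected polynomial time.*

Now let candidate $m$ emit a signal $Z_m$ in a finite alphabet $\mathcal Z_m$. Let $Y\in\mathcal Y$ be the outcome and $C$ the context. The $M$ count tables of $(Y,C,Z_m)$ have $d=|\mathcal Y|K\sum_m|\mathcal Z_m|$ cells in total. They determine every Bayes value under every proper loss and every contextual Blackwell comparison. They also determine the result of any deterministic procedure that trains and scores each candidate from its table, including nonconvex training and tuning.

**Corollary 2 (Bayes values and refits).** *Each of the following holds for one public order, with probability at least $1-\delta$, simultaneously for all $k$ and all conclusions about the $M$ tables.*

1. *A conclusion that some $k$ links justify over all fractional completions is so justified by the first $O(d(k+\log(d/\delta))/\rho)$ links.*
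2. *A conclusion that some $k$ links justify over all row alignments is so justified by the first $O(d\log(N+1)\,(k+\log(NK/\delta))/\rho)$ links.*

The dimension $d$ grows linearly with the number of candidates, although the number of possible joint prediction types grows exponentially. Theorem 1 also has a consequence that does not mention releases.

**Corollary 3 (Oblivious decision trees).** *Every function on $\{0,1\}^n$ with memory $b$ has a fixed variable order with the following property. Suppose each bit equals one with probability in $[\rho,1-\rho]$ given the others, and let $\kappa$ be the size of the input's smallest certificate. Reading in that order determines the function after $O(b(\mathbb E\kappa+\log 2n)/\rho)$ bits in expectation.*

### 4.2 The overhead is necessary

**Theorem 3 (Lower bounds).** *The following hold with binary context and deterministic quotas, even for policies that know the law.*

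*(a) For all $d,k\ge1$, $\rho\le1/2$, and $\delta\le1/4$, there are a $d$-dimensional additive statistic and a law with overlap $\rho$ such that the following holds. Suppose a policy queries a set $T$ of at most $t$ rows and, with probability at least $1-\delta$, achieves $\mathcal P(T)\subseteq\mathcal P(S)$ for all $|S|\le k$. Then $t\ge dk/(2\rho)$. If $T$ is fixed in advance, then also $t\ge\frac d{4\rho}\log\frac d{8\delta}$. The same bounds hold for the containment in Theorem 1, for an evaluation with memory $d\lceil\log_2(k+1)\rceil$.*

*(b) For all $M\ge3$ and $\rho\le1/8$, there are $M$ frozen rules, a tolerance $\epsilon$, and a law with overlap $\rho$ such that $\mathbb E\kappa_\epsilon=O(\log(M/\rho))$, while every adaptive policy needs at least $(M-2)/(72\rho)$ expected queries to satisfy (1).*

Part (a) matches Theorem 2 up to a constant, and matches the leading term of Theorem 1 up to $O(\log(k+1))$. Part (b) shows that fixing a single decision and allowing adaptivity saves at most a logarithm in the worst-case factor.

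## 5 Discussion

**Linkage can be designed with the release.** A benchmark can publish a linked prefix before anyone chooses a tolerance or, in Corollary 2, a loss. If further additive tables will be published, append them to $s$. Containment of the enlarged polytopes passes to the slices on which those tables take their published values. A fixed prefix also reveals nothing through the selection of its rows, whereas a holder's selection may depend on undisclosed links.

**Limits of the guarantee.** Our constants are large, and we report no experiments. The bounds are informative when short proofs exist in large tables. They give no useful numerical bound for DeployRank's 417-row example. Table 1 records the other boundaries.

**Table 1: Boundary index.**

| Established here | Outside this guarantee |
|---|---|
| Domination under overlap, with unknown dependence | Adversarial alignments; unequal query costs |
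| Exact containment for every evaluation with small memory | Efficient construction or verification for general evaluations |
| Optimal, efficient order for additive statistics | Nonlinear conclusions valid only for integer completions |
| Arbitrary refits on finite-alphabet signals | General refits on unquantized features |

## 6 Conclusion

Under overlap, the advantage of choosing links with hindsight is controlled by the size of the evaluation's summary. A single public order attains this bound for every conclusion at once. For additive statistics, no other fixed order has a better worst-case guarantee beyond a constant factor.

## Guide to the Appendices

Appendix A gives two lemmas shared by the upper bounds. Appendices B and C prove Theorems 1 and 2 and can be read independently. Appendix D proves the corollaries, and Appendix E proves the lower bounds. Logarithms are natural unless a base is shown.

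## A Swaps, repair, and overlap

A *swap* $u=(i,c;i',c')$ consists of two distinct rows in one stratum with two distinct contexts. It is *available* in $y$ if $y_i=c$ and $y_{i'}=c'$. Performing it exchanges the two contexts and preserves the quotas. Its *reverse* is $(i,c';i',c)$. An *edge* is a swap together with its reverse, which we call its two *orientations*, $+$ and $-$. Swaps or edges are *disjoint* if they share no row. A *matching* is a set of disjoint edges.

**Lemma 1 (Repair).** *For any $S,T$ and $y\in\Gamma(T)$, a sequence of at most $|S\setminus T|$ swaps, each avoiding $T$ and available in its turn, carries $y$ into $\Gamma(S\cup T)$.*

*Proof.* Suppose $i\in S$ has $y_i\ne x_i$, so $i\notin T$. Since $x$ and $y$ have equal quotas, some $i'$ in the same stratum has $y_{i'}=x_i\ne x_{i'}$. This row is also outside $T$. Exchanging the contexts of $i$ and $i'$ corrects $i$ and disturbs no correct row. Repeat. □

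**Lemma 2 (Independent orientations).** *Given a matching and a law with overlap $\rho$, one can couple $x$ with independent $\sigma_e\in\{-1,0,1\}$ such that $\Pr(\sigma_e=1)=\Pr(\sigma_e=-1)=\rho$, and orientation $\sigma_e$ of $e$ is available in $x$ whenever $\sigma_e\ne0$.*

*Proof.* Reveal the rows of the edges one edge at a time. Given the past, the two orientations of $e$ are available with probabilities $p_\pm\ge\rho$, by the tower property. If orientation $\pm$ is available, set $\sigma_e=\pm1$ with probability $\rho/p_\pm$ using a fresh coin. In all other cases set $\sigma_e=0$. The conditional law of $\sigma_e$ does not depend on the past. □

## B Proof of Theorem 1: exact domination

### B.1 Absorbing one swap

Let $u$ and the members of $J$ be pairwise disjoint swaps. Say that $J$ *absorbs* $u$ if there is $J'\subseteq J$ such that performing $u$ and $J'$ preserves $f$ on every alignment in which $u$ and all of $J$ are available. Enlarging $J$ preserves absorption.

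**Lemma 3 (Few swaps are unabsorbed).** *Orient the edges of a matching independently and uniformly. The expected number of resulting swaps not absorbed by the others is at most $b$.*

*Proof.* With $m$ edges, each orientation vector $\sigma\in\{\pm\}^m$ specifies an assignment to $2m$ rows. The memory bound partitions these vectors into at most $2^b$ classes. If the class of $\sigma$ contains $\sigma'$ with $\sigma'_e\ne\sigma_e$, then the swap on $e$ is absorbed: perform the swaps on which $\sigma$ and $\sigma'$ differ.

So if $t(\sigma)$ swaps are unabsorbed, those coordinates are constant on the class, and the class has probability at most $2^{-t(\sigma)}$. Therefore $\mathbb Et(\sigma)$ is at most the entropy of the class in bits, which is at most $b$. □

Fix an integer $r\ge2$. An *$r$-sample* of a matching treats its edges independently. It takes each orientation of an edge with probability $1/r$, and otherwise omits the edge. A *block* is a row set $B$ with a matching inside it. The block *serves* an edge if the edge meets $B$, or if each of its orientations is absorbed by an $r$-sample of the matching with probability at least $1/2$.

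**Lemma 4 (One block serves half the weight).** *For every probability distribution $w$ on edges, some block of at most $8br$ rows serves edges of total weight at least $1/2$. Its rows all belong to edges in the support of $w$.*

*Proof.* Put $m=4br$ and draw $e_0,\dots,e_m$ independently from $w$. Call a draw *isolated* if it meets no other draw. Independently orient each draw uniformly and mark it with probability $2/r$.

Let $E$ be the event that $e_0$ is isolated and its orientation is not absorbed by the other marked isolated draws. This event is independent of the mark of $e_0$. Condition on the draws and marks, and apply Lemma 3 to the marked isolated draws. By symmetry,
$$(m+1)\,\frac2r\,\Pr(E)\le b,$$
so $\Pr(E)\le1/8$. Fix $e_1,\dots,e_m$ for which the conditional probability of $E$ is at most $1/8$.

Let $B$ be their rows, and take the matching of draws that are isolated among $e_1,\dots,e_m$. If $e_0$ misses $B$, it is isolated, and the other marked isolated draws form an $r$-sample of this matching. Hence $E$ has conditional probability above $1/4$ whenever $e_0$ is unserved. The unserved edges therefore have weight at most $1/2$. □

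### B.2 Absorbing every swap many times

Let $\Lambda=\lceil\log_2(N^2K^2)\rceil$, so that there are at most $2^\Lambda$ swaps. Give every edge weight one. Repeat the following step $5\Lambda$ times, or until no edge remains: choose a block by Lemma 4 for the normalized weights, delete the edges that meet it, and halve the weights of the other edges it serves.

The blocks are disjoint. Their union $T$, the *core at scale $r$*, has at most $40b\Lambda r$ rows. Each step multiplies the total weight by at most $3/4$, so the final total is at most $2^\Lambda(3/4)^{5\Lambda}\le2^{-\Lambda}$. Every edge avoiding $T$ has therefore been served by at least $\Lambda$ blocks. The construction uses only $f$ and the strata.

**Lemma 5 (Disjoint absorbers).** *Suppose $\rho r\ge64$. With probability at least $1-e^{-\Lambda\rho r/64}$ there is a collection of families of swaps with these properties. All their swaps are pairwise disjoint, lie in $T$, and are available in $x$. Every swap avoiding $T$ is absorbed by at least $\Lambda\rho r/8$ of the families.*

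*Proof.* Apply Lemma 2 to the union of the block matchings, and let $L=\lfloor\rho r\rfloor$. Independently give each edge with $\sigma_e\ne0$ at most one color, choosing each $j\in[L]$ with probability $1/(\rho r)$. For each block and color, form the family of its edges of that color, oriented by $\sigma$. Each family is distributed as an $r$-sample of its block's matching.

Fix a swap $u$ avoiding $T$. The number $X$ of families absorbing it has mean at least $\Lambda L/2\ge\Lambda\rho r/4$.

We use three facts from Dubhashi & Ranjan (1998). Indicators of mutually exclusive events are negatively associated. Negative association is preserved by independent unions and by nondecreasing functions of disjoint sets of variables. A sum $X$ of negatively associated indicators satisfies $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

For each edge, the events specifying its orientation and color are mutually exclusive, and different edges are independent. The event that a family contains a set absorbing $u$ is nondecreasing in the indicators of its own block and color. Thus
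$$\Pr(X<\Lambda\rho r/8)\le e^{-\Lambda\rho r/32}.$$
A union bound over at most $2^\Lambda\le e^{\Lambda\rho r/64}$ swaps finishes the proof. □

### B.3 From absorbers to an order

Assume the conclusion of Lemma 5. Let $|S|\le\Lambda\rho r/8$ and $y\in\Gamma(T)$, and follow the repair sequence of Lemma 1. For each repair swap, choose an unused family that absorbs it and avoids $S$. One exists, because at most $|S\cap T|$ families meet $S$ and fewer than $|S\setminus T|$ have been used.

The rows of this family still carry their values from $x$, so its swaps are available. Perform the repair swap together with the compensating subset of the family. This preserves $f$ and the quotas. The final alignment agrees with $x$ on $S$. Hence
$$f(\Gamma(T))\subseteq f(\Gamma(S)).$$

Order the rows by listing the cores for $r=2,4,8,\ldots\le N$ and then all remaining rows. Let $r_0$ be the least power of two with $\rho r_0\ge64(1+\log(2/\delta)/\Lambda)$. The failure probabilities over dyadic $r\ge r_0$ sum to at most $2e^{-\Lambda\rho r_0/64}\le\delta$.

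Given $S$, take the least dyadic $r\ge\max\{r_0,\,8|S|/(\Lambda\rho)\}$. The prefix of length
$$80b\Lambda r=O\!\Big(\frac b\rho\Big(|S|+\log\frac{NK}\delta\Big)\Big)$$
contains the core at scale $r$, or contains every row if $r>N$. Disclosing more links only shrinks $\Gamma$. This proves Theorem 1. □

## C Proof of Theorem 2: additive statistics

For an edge $e$ with positive orientation $(i,c;i',c')$, put
$$v_e=s_i(c')+s_{i'}(c)-s_i(c)-s_{i'}(c').$$
Performing orientation $\pm$ changes $s$ by $\pm v_e$. The construction ignores edges with $v_e=0$.

We use the matrix Chernoff inequalities (Tropp, 2015, Theorem 5.1.1). Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $L$, and let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EX$. Then
$$\mathbb E\lambda_{\min}(X)\ge\frac{\mu_-}2-L\log d,\qquad \mathbb E\|X\|\le2\mu_++L\log d,\tag{2}$$
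$$\Pr\{\lambda_{\min}(X)\le\mu_-/2\}\le d\,e^{-\mu_-/(8L)}.\tag{3}$$

### C.1 An isotropic core

Fix an integer $r\ge C_0\log(2d)$, with $C_0$ a large universal constant, and fix $\eta\in(0,1]$. To avoid degeneracy, add $dr$ *virtual edges*, each on two new vertices. For each coordinate $j$, exactly $r$ of them carry $\eta$ times the $j$th standard basis vector. Section C.3 removes their effect.

**Lemma 6 (Isotropic core).** *There are a Euclidean norm $|\cdot|$ on $\mathbb R^d$, a set $T$ of at most $12dr$ vertices, and a matching $\mathcal M$ inside $T$ such that:*

1. *$|v_e|\le1$ for every edge avoiding $T$;*
2. *$|v_e|\ge1/2$ for every $e\in\mathcal M$;*
3. *in orthonormal coordinates for this norm, the unit vectors $w_e=v_e/|v_e|$ satisfy $\sum_{e\in\mathcal M}w_ew_e^\top\succeq c_0rI$, where $c_0=2^{-17}$.*

*Proof.* We first find a fractional matching by descent, and then round it.

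**A potential.** Let $n_0$ be the number of edges and $p=\lceil\log_2n_0\rceil$. Maintain a positive definite matrix $Q$ and vertex weights $\beta_i\in\{1,2,4,\dots\}$. For an edge $e$ on $i,i'$ define
$$q_e=v_e^\top Qv_e,\qquad z_e=\frac{q_e^p}{\beta_i\beta_{i'}},\qquad w_e=\frac{Q^{1/2}v_e}{\sqrt{q_e}}.$$
Put $\deg(i)=\sum_{e\ni i}z_e$ and $A=\sum_ez_ew_ew_e^\top$, and let
$$\Psi=\sum_ez_e+\sum_i\log\beta_i-pr\log\det Q.$$

Each virtual edge and its two vertices contribute at least $p\log q_e$, because $z\ge\log z$. Hadamard's inequality $\prod_jQ_{jj}\ge\det Q$ then gives $\Psi\ge2prd\log\eta$. Start from $\beta\equiv1$ and $Q=V^{-2}I$, where $V\ge1$ bounds the standard norms of the $v_e$. Initially $\Psi\le n_0+2prd\log V$.

**Descent.** Apply any of the following steps while one is possible.

- If $\deg(i)>2$, double $\beta_i$. Then $\Psi$ changes by $\log2-\deg(i)/2<-0.3$.
- If $\beta_i>1$ and $\deg(i)<1/2$, halve $\beta_i$. Then $\Psi$ changes by $\deg(i)-\log2<-0.19$.
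- If a unit vector $\xi$ has $\xi^\top A\xi\notin[r/2,2r]$, replace $Q$ by $Q^{1/2}(I+\gamma\xi\xi^\top)Q^{1/2}$. Take $\gamma=1/(4p)$ if the value is too small and $\gamma=-1/(4p)$ if it is too large.

The third step multiplies $\det Q$ by $1+\gamma$ and $z_e$ by $(1+\gamma t_e)^p$, where $t_e=(\xi^\top w_e)^2\in[0,1]$. By convexity of the exponential, this factor is at most $1+0.285t_e$ for positive $\gamma$ and at most $1-0.221t_e$ for negative $\gamma$. So $\Psi$ changes by at most $0.143r-r\log(5/4)$ or $-0.442r+r\log(4/3)$, respectively. Both are at most $-0.08r$.

The process therefore stops after $O(n_0+prd\log(V/\eta))$ steps. At that point all degrees are at most two and $(r/2)I\preceq A\preceq2rI$. In particular $\sum_ez_e=\operatorname{tr}A\le2dr$. Every vertex of $T_0=\{i:\beta_i>1\}$ has degree at least $1/2$, so $|T_0|\le8dr$.

Define $|v|^2=v^\top Qv/2$. An edge avoiding $T_0$ has $q_e^p=z_e\le2$, and hence $|v_e|\le1$. Discard the edges with $q_e<1/2$, whose total $z$-weight is at most $n_02^{-p}\le1$. The retained edges have $|v_e|\ge1/2$ and
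$$(r/4)I\preceq\sum_{e\text{ retained}}z_ew_ew_e^\top\preceq2rI.$$

**Rounding.** Sample each retained edge independently with probability $\alpha z_e$, where $\alpha=2^{-11}$. Let $\mathcal M$ be the sampled edges that meet no other sampled edge. Let $X$ be the sum of $w_ew_e^\top$ over all sampled edges, and let $D$ be the sum over sampled edges outside $\mathcal M$. By (2),
$$\mathbb E\lambda_{\min}(X)\ge\alpha r/8-\log d.$$

To bound $D$, color the edges red or blue with fair coins. Let $D'$ be the sum over sampled red edges that meet a sampled blue edge. Every term of $D$ appears in $D'$ with probability at least $1/4$ over the colors. Thus $\mathbb E\|D\|\le4\,\mathbb E\|D'\|$.

Fix the colors. Put $W_i=\sum_{e\ni i}z_ew_ew_e^\top$, so that $\|W_i\|\le2$. Let $B$ be the sum of $W_i+W_{i'}$ over the sampled blue edges, where $i,i'$ are the endpoints of the edge. Then
$$\mathbb EB\preceq\alpha\sum_i\deg(i)W_i\preceq4\alpha A\preceq8\alpha rI,$$
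and (2) gives $\mathbb E\|B\|\le16\alpha r+4\log d$. Given the blue sample, $D'$ is an independent sum with mean at most $\alpha B$. Applying (2) again,
$$\mathbb E\|D\|\le4\big(2\alpha(16\alpha r+4\log d)+\log d\big)\le\alpha r/16+5\log d.$$
For large $C_0$, it follows that $\lambda=\lambda_{\min}(X-D)$ has mean at least $\alpha r/32$.

Let $m$ be the number of sampled edges. Then $\lambda\le m/d$ and $\mathbb Em\le2\alpha dr$. Also $\mathbb Em^2\le(\mathbb Em)^2+\mathbb Em\le5\alpha^2d^2r^2$ for large $C_0$. The event $m>2dr$ thus contributes at most $\mathbb Em^2/(2d^2r)\le\alpha r/128$ to $\mathbb E\lambda$. Off that event, $\lambda\le2r$. So with probability at least $\alpha/256$, both $m\le2dr$ and $\lambda\ge\alpha r/64=c_0r$ hold. Resample until they do, and let $T$ be $T_0$ together with the vertices of $\mathcal M$. □

### C.2 Available swaps point in every direction

**Lemma 7.** *Let $U_e$ be finitely many independent symmetric random vectors in $\mathbb R^d$ with $|U_e|\le1$ and $\sum_e\mathbb EU_eU_e^\top\succeq\mu I$, where $\mu>0$. With probability at least $1-33d\,e^{-\mu/32}$,*
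$$\sum_e\langle\theta,U_e\rangle_+\ge\mu/8\qquad\text{for every unit vector }\theta.$$

*Proof.* By (3), $G=\sum_eU_eU_e^\top$ satisfies $G\succeq\mu I/2$ except with probability $de^{-\mu/8}$. Condition on the vectors up to sign, and suppose this bound holds. The signs remain independent and uniform. Put
$$h_e=U_e^\top G^{-1}U_e,\qquad a_e=U_e^\top G^{-1}\sum_{e'}U_{e'}.$$
Then $h_e\le2/\mu$, $\sum_eh_e=d$, and $\sum_eU_e=\sum_ea_eU_e$.

Up to an overall sign, $a_e$ is a Rademacher sum whose squared coefficients total $h_e$. For $U_e\ne0$, Hoeffding's inequality and $e^{-t}\le1/t$ give
$$\Pr(|a_e|>1/2)\le2e^{-1/(8h_e)}\le32h_e\,e^{-\mu/32}.$$
So all $|a_e|\le1/2$ except with probability $32d\,e^{-\mu/32}$. In that case, for every unit $\theta$,
$$\sum_e\langle\theta,U_e\rangle_+=\frac12\sum_e\big(|\langle\theta,U_e\rangle|+a_e\langle\theta,U_e\rangle\big)\ge\frac14\sum_e|\langle\theta,U_e\rangle|\ge\frac14\theta^\top G\theta\ge\frac\mu8.\qquad\square$$

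### C.3 Containment and computation

Apply Lemma 2 to the real edges of $\mathcal M$, and give its virtual edges independent $\sigma_e$ with the same law. Lemma 7 applies to $U_e=\sigma_ew_e$ with $\mu=2c_0\rho r$. Assume its conclusion, and from now on let $T$ denote only the real rows of the core.

Take $|S|\le\mu/16$, $y\in\Gamma(T)$, and a unit vector $\theta$ in the norm of Lemma 6. The repair in Lemma 1 lowers $\langle\theta,s\rangle$ by at most $|S\setminus T|$. Next perform orientation $\sigma_e$ of every real edge of $\mathcal M$ that avoids $S$ and has $\langle\theta,U_e\rangle>0$. These swaps are available, and the result lies in $\Gamma(S)$. At most $|S\cap T|$ edges of $\mathcal M$ meet $S$, so this step raises $\langle\theta,s\rangle$ by at least
$$\frac12\Big(\frac\mu8-|S\cap T|\Big)-\sum_{e\text{ virtual}}|\langle\theta,v_e\rangle|\ \ge\ |S\setminus T|-\sum_{e\text{ virtual}}|\langle\theta,v_e\rangle|.$$
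The last sum is the support function of the cube $[-r\eta,r\eta]^d$ in the original coordinates. Since $\theta$ was arbitrary,
$$s(y)\in\mathcal P(S)+[-r\eta,r\eta]^d.$$

There are finitely many distances from a value of $s$ to the convex hull of a set of its values. Choose $\eta$ in advance so that $\sqrt d\,r\eta$ is smaller than every positive one. Then $s(y)\in\mathcal P(S)$, and hence $\mathcal P(T)\subseteq\mathcal P(S)$.

List the cores for dyadic $r$ between $C_0\log(2d)$ and $N$, followed by the remaining rows. Let $r_0$ be the least power of two with $r_0\ge C_0\log(2d)$ and $c_0\rho r_0/16\ge\log(66d/\delta)$. The failure probabilities over $r\ge r_0$ sum to at most $\delta$. Given $S$, take the least dyadic $r\ge\max\{r_0,\,8|S|/(c_0\rho)\}$. The prefix of length $24dr=O(d(|S|+\log(d/\delta))/\rho)$ contains that core or all rows.

**Bit complexity.** For rational input, each squared distance above is a ratio of Gram determinants of polynomial bit length. So $\log(1/\eta)$ and the number of descent steps are polynomial.

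No square roots are needed. The matrix test compares $\sum_ez_ev_ev_e^\top/q_e$ with $(r/2)Q^{-1}$ and $2rQ^{-1}$. A rational violating vector $g$ gives the update $Q+\gamma gg^\top/(g^\top Q^{-1}g)$. Each step changes the eigenvalues of $Q$ by at most a constant factor, so their logarithms stay polynomially bounded. Rounding $Q$ to polynomially many bits after each step therefore changes $\Psi$ by less than $0.01$. The acceptance test in the rounding stage is also rational, and it passes with constant probability. This proves Theorem 2. □

## D Proofs of the corollaries

**Proof of Corollary 1.** Apply Theorem 2 to $s=(R_1-R_M,\dots,R_{M-1}-R_M)$. Each inner maximum in (1) is the maximum of a linear functional over $\mathcal P(S)$, so it cannot increase when the polytope shrinks. For each $\epsilon$, take $S$ to be a shortest certificate. The order does not depend on $\delta$, so integrating the tail gives the expectation bound. Each stopping test consists of $O(M^2)$ transportation problems. □

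**Proof of Corollary 2.** The tables form an additive statistic of dimension $d$, so Theorem 2 gives the first claim. Any row set contributes one of at most $(N+1)^d$ vectors of counts. The tables thus have memory $\lceil d\log_2(N+1)\rceil$, and Theorem 1 gives the second claim. □

**Proof of Corollary 3.** Encode each bit $\omega$ by a two-row stratum with contexts $(\omega,1-\omega)$, and let the evaluation read the first row of each stratum. Its memory is at most $b$, the quotas are deterministic, and the law has overlap $\rho$. Disclosing either row discloses exactly that bit. Apply Theorem 1 with $S$ a smallest certificate, and integrate the tail. □

## E Proof of Theorem 3: lower bounds

We use the two-row encoding just given, so each query reveals one bit and the unqueried bits are unconstrained.

### E.1 Domination

Take $d$ groups of independent Bernoulli$(\rho)$ bits, and let $s_j$ count the ones in group $j$. Make the groups so large that all contain at least $k$ ones with probability at least $1-\delta$.

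The minimum of $s_j$ over $\mathcal P(T)$ is the number of ones disclosed in group $j$. A holder can make that minimum $k$ with $k$ links. A successful policy must therefore disclose $k$ ones in every group with probability at least $1-2\delta\ge1/2$. Its expected number of disclosed ones is at most $\rho t$, so $t\ge dk/(2\rho)$.

If $T$ is fixed, at least $d/2$ groups contain at most $2t/d$ queried bits each. Independently, each of these groups shows no one with probability at least $(1-\rho)^{2t/d}\ge e^{-4\rho t/d}$. Hence
$$e^{-4\delta}\le1-2\delta\le\exp\!\big(-\tfrac d2e^{-4\rho t/d}\big),$$
which rearranges to the second bound.

Both arguments apply unchanged to $f=(\min\{s_j,k\})_{j\le d}$, which has memory $d\lceil\log_2(k+1)\rceil$. □

### E.2 A single frozen-rule choice

Put $g=M-2$ and $k=\lceil C_3\log(M/\rho)\rceil$ for a large constant $C_3$. Let $n=\lceil k/\rho\rceil$ and $t=\lfloor g/(36\rho)\rfloor$.

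Create $g$ groups of $n$ bits. One uniformly chosen group has independent Bernoulli$(4\rho)$ bits, and the others have independent Bernoulli$(\rho)$ bits. Add $4n(t+1)$ independent fair bits, read as signs with average $\bar\sigma$. This law has overlap $\rho$. With $X_a$ the number of ones in group $a$, define
$$R_a=-X_a\quad(a\le g),\qquad R_\pm=\pm n\bar\sigma,\qquad\epsilon=n-2k.$$
These risks are additive. A common positive affine change of the losses, with the corresponding scaling of $\epsilon$, puts all losses in $[0,1]$.

**Proof size.** Every risk is at least $-n$, so $2k$ disclosed ones in group $a$ certify $a$. The chosen group has fewer than $2k$ ones with probability at most $e^{-k/2}$. Since $N=O(kM/\rho^2)$, a large $C_3$ gives $\mathbb E\kappa_\epsilon\le2k+Ne^{-k/2}\le2k+1$.

**Discovery cost.** After at most $t$ queries, $n\bar\sigma$ can still exceed $n-1/2$ and can still fall below $-(n-1/2)$. Candidates $\pm$ then have worst-case regret above $2n-1>\epsilon$. Candidate $a\le g$ can be certified only if $2k$ ones of its group have been disclosed.

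Let $P_0$ be the law of the transcript of the first $t$ queries when all groups are Bernoulli$(\rho)$. Let $P_a$ be its law when group $a$ is the chosen one. Under $P_0$ each group has mean at most $9k/8$, so a Chernoff bound makes the probability of certification at most $ge^{-k/4}\le1/4$.

The divergence of Bernoulli$(\rho)$ from Bernoulli$(4\rho)$ is at most $(3\rho)^2/(4\rho(1-4\rho))\le9\rho/2$. Each query lies in at most one group, so the chain rule gives
$$\frac1g\sum_a\mathrm{KL}(P_0\,\|\,P_a)\le\frac{9\rho t}{2g}\le\frac18.$$
By Pinsker's inequality and convexity, $g^{-1}\sum_aP_a$ is within total variation $1/4$ of $P_0$. The policy therefore certifies within $t$ queries with probability at most $1/2$. Its expected cost is at least $(t+1)/2\ge g/(72\rho)$. □
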